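# The Sample Complexity of Federated Fusion from Local Draws: $M^{\Theta(\sqrt M)}$ for Overlapping, Well-Conditioned Log-Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning with the Exp strategy, a server must sample a model from the normalized geometric mean of $K$ local distributions. The pM-KOFL method of Hong and Chae saves communication by having each node upload one draw from its local distribution, without a guarantee on the law of the result. We study how many independent draws are needed in one round when the server may use any rule. Suppose that $K$ is fixed and that the local densities agree within a constant factor outside a set of small mass. For a dictionary of $P$ kernels, $\Theta(P/\epsilon)$ draws per node are necessary and sufficient for a small total-variation error $\epsilon$. Our main result concerns parameters in $\mathbb R^M$ and smooth, strongly convex losses with a fixed condition number. There the answer is $\exp(\Theta(\sqrt{M/\epsilon}\,\log(e\epsilon M)))$ for all small $\epsilon\ge1/M$, which is $M^{\Theta(\sqrt M)}$ at fixed accuracy. Thus no rule works with polynomially many draws, yet exponentially many are unnecessary. The same expression is the sample complexity of learning such a density to squared Hellinger error $\epsilon$. Finally, if the nodes generate their draws from a shared seed, then $O(\epsilon^{-2})$ draws suffice under the same overlap condition, whatever $P$ or $M$ is. All bounds count draws and place no limit on computation.

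**Index Terms**—Federated learning, Exp strategy, kernel selection, logarithmic pooling, log-concave distributions, sample complexity.

## 1 INTRODUCTION

The Exp strategy selects a model with probability proportional to the exponential of minus its scaled cumulative loss. In federated learning the loss is a sum over nodes. The server must therefore sample from a product of factors, each known to one node only. Uploading the factors is expensive when there are many candidate models.

Hong and Chae [1] met this difficulty in multi-kernel online federated learning and proposed a shortcut, named pM-KOFL. Each node raises its factor to the $K$-th power, normalizes it, and uploads one draw. The server keeps one of the $K$ draws at random. Their regret analysis needs the law of this draw to be close to the Exp strategy, which they supported by experiments only [1, Remark 2]. Later multi-kernel methods upload model updates or losses instead [2], [3].

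The underlying task is to sample a logarithmic pool [4] from draws of its members. It is also the central step of divide-and-conquer Bayesian computation. Consensus Monte Carlo [5] is exact for Gaussians. Barycenter methods [7] use the same $K$-th power as pM-KOFL and are justified as the local datasets grow. Products of kernel density estimates [6] are consistent, but their rate $n^{-\Theta(1/M)}$ in dimension $M$ calls for exponentially many draws. Expectations under a product of densities were recently studied in [9]. The samplers in [8], [10] need access to the densities beyond a one-way upload of draws.

These works analyze particular rules. To our knowledge, even for two overlapping, well-conditioned log-concave distributions, neither a subexponential rule nor an obstacle to a polynomial one was known. We ask: *how many local draws does the best possible server need in order to carry out the Exp strategy?*

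Our answers assume that the local densities agree within a constant factor outside a small set (Assumption 1).

- **Kernel dictionaries.** With $n$ independent draws per node and fixed $K$, the minimax error is of order $\min\{1,P/n\}$. With one draw per node, as in pM-KOFL, every rule has constant worst-case error for every $K\ge2$ (Theorem 1).
- **Smooth, strongly convex losses.** For fixed $K$ and condition number, the logarithm of the number of draws needed for a small error $\epsilon\ge1/M$ is of order $\sqrt{M/\epsilon}\log(e\epsilon M)$ (Theorem 2). On the hard inputs, the rule of pM-KOFL has error at most $30\epsilon$. Guaranteeing $\epsilon$ on them already takes this many draws.
- **Density estimation.** Well-conditioned log-concave densities can be learned to fixed small Hellinger error from $M^{\Theta(\sqrt M)}$ samples, and no fewer (Corollary 1). For general log-concave densities, the squared Hellinger rate is $n^{-2/(M+1)}$ up to logarithms [11], [12].
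- **Shared seeds.** If the nodes share a seed, then $O(\epsilon^{-2})$ draws per node suffice, with no convexity assumption and no dependence on $P$ or $M$. Each uploaded draw still has exactly its node's distribution (Theorem 3).

The exponent $\sqrt M$ also appears in learning convex sets under a known Gaussian [13], and we borrow the idea of low-degree approximation from there. Here the reference measure is unknown and may be far from every Gaussian. We handle this with a bound on Fisher information in terms of Hellinger distance, followed by a chain of local covers.

Section 2 sets up the problem. Section 3 reviews two baseline rules, and Section 4 gives ours. Section 5 contains the theorems and proofs, and Section 6 concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian density on $\mathbb R^M$, and $\operatorname{avg}_k$ for the average over $k\in[K]$. Total variation is $\mathrm{TV}$, and $h(p,q)=\|\sqrt p-\sqrt q\|_2$. The letters $c,C$ denote positive constants that may change between occurrences.

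## 2 PRELIMINARIES

### 2.1 Federated Exp strategy

The model space $\mathcal X$ is a dictionary $[P]$ with counting measure, or $\mathbb R^M$ with Lebesgue measure. Node $k$ has a scaled, possibly regularized, cumulative loss $V_k$ and a local density $q_k\propto e^{-V_k}$. For nonnegative functions $a_1,\dots,a_K$, put
$$G(a)=\prod_{k=1}^K a_k^{1/K},\qquad \operatorname{pool}(a)=\frac{G(a)}{\int G(a)}.$$
The Exp strategy is
$$q=\operatorname{pool}(q_1,\dots,q_K)\propto\exp(-\operatorname{avg}_kV_k).$$
On a dictionary, $q_k$ and $q$ are the distributions (22) and (21) of [1]. We call $Z=\int G(q_1,\dots,q_K)\in(0,1]$ the *overlap*.

### 2.2 Draw-based fusion framework

Each node uploads $n$ draws from $q_k$. All draws are independent, except in Algorithm 2 and Theorem 3. A *rule* is any randomized map from the draws to a point $Y\in\mathcal X$, which need not be one of them. Its error is
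$$\mathrm{err}=\mathrm{TV}(\mathrm{Law}(Y),q),$$
where the law averages over the draws and the server's coins. This is half of the per-round quantity in [1, Remark 2]. The requirement is weak, so our lower bounds also apply to methods that return a density estimate or a weighted sample.

### 2.3 Standard facts

Let $\mathcal C_\kappa$ be the set of densities $e^{-U}$ on $\mathbb R^M$ such that $U$ is $1$-strongly convex and $\nabla U$ is $\kappa$-Lipschitz.

**(F1)** [16] If $\mu=e^{-U}\in\mathcal C_\kappa$, then $\mathrm{Var}_\mu f\le\mathbb E_\mu|\nabla f|^2$ and $\mathbb E_\mu|X-\mathrm{mode}(\mu)|^2\le M$. If $U,f$ have bounded second and third derivatives and $Lf=\Delta f-\nabla U^{\mathsf T}\nabla f$, then
$$\mathbb E_\mu(Lf)^2=\mathbb E_\mu\|\nabla^2f\|_F^2+\mathbb E_\mu[\nabla f^{\mathsf T}\nabla^2U\,\nabla f].$$

**(F2)** [14] Every $\mu\in\mathcal C_\kappa$ is the image of $\gamma$ under a $1$-Lipschitz map.

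**(F3)** [17] For any finite set $\mathcal N$ of densities, there is an estimator from $n$ samples such that, for every true density $p$,
$$\mathbb Eh^2(p,\hat p)\le C\Big(\min_{\mu\in\mathcal N}h^2(p,\mu)+\frac{\log(e|\mathcal N|)}{n}\Big).$$

**(F4)** [18] A homogeneous polynomial $F$ of degree $m$ satisfies $|\nabla F|\le m\|F\|$ on the unit ball, where $\|F\|=\sup_{|v|\le1}|F(v)|$.

## 3 VANILLA METHODS

### 3.1 Uniform selection

The rule of pM-KOFL returns the draw of a uniformly chosen node. Its law is $\operatorname{avg}_kq_k$, which is at least $Zq$ by the AM–GM inequality. Hence $\mathrm{err}\le1-Z$. Further draws do not change this law.

### 3.2 Plug-in fusion

The server may form estimates $\hat q_k$ and sample from their pool. For nonnegative functions $a,b$,
$$\mathrm{TV}\Big(\frac a{\int a},\frac b{\int b}\Big)\le\frac{\|a-b\|_1}{\int a}.\tag{1}$$
Replace one factor at a time, and use $|s^{1/K}-t^{1/K}|\le|s-t|^{1/K}$ and Hölder's inequality. This gives
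$$\mathrm{err}\le\frac1Z\sum_k\mathbb E\|q_k-\hat q_k\|_1^{1/K}.\tag{2}$$

**Remark 1.** Bound (2) is a root of the estimation error. The rule below instead achieves the *square* of the Hellinger error. It uses the estimates only to decide which genuine draw to keep.

## 4 PROPOSED METHODS

### 4.1 Weighted selection

For positive weights with $\prod_kw_k=1$, we have $\operatorname{avg}_kw_kq_k\ge G(q_1,\dots,q_K)$, with equality at $w_k=G/q_k$. The correct weights are a minimizer, so errors in them matter only to second order. For $K=2$ this is the known link between Hellinger affinity and exponential loss [19]. Rejection with learned density ratios appears in [20].

**Algorithm 1** (Weighted selection, parameter $W$)

1. Split each node's draws into two batches of size $n'=\lfloor n/2\rfloor$. Estimate $\hat q_k$ from the first batch.
2. At a point $x$, let $(\sqrt{b_k})_k$ be the Euclidean projection of $(\sqrt{\hat q_k(x)})_k$ onto the convex cone $\{s\ge0:s_k\le\sqrt W s_l\text{ for all }k,l\}$. Set $w_k(x)=G(b)/b_k$, or $w_k(x)=1$ if $b=0$. Then $1/W\le w_k\le W$.
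3. Choose $k$ uniformly and take an unused draw $X$ from its second batch. Return $X$ with probability $w_k(X)/W$.
4. Repeat Step 3 at most $n'$ times. If every trial fails, return an arbitrary point.

### 4.2 Seeded selection

Let $(X_i,S_i)$ be a unit-intensity Poisson process on $\mathcal X\times(0,\infty)$, shared by the nodes. For an integrable $a\ge0$ with $\int a>0$, define the random discrete distribution
$$\pi[a]\propto\sum_i\big(a(X_i)/S_i\big)^2\delta_{X_i}.$$
This is the Poisson representation used for private compression in [21]. We exploit the fact that it commutes with pooling.

**Algorithm 2** (Seeded selection)

1. Node $k$ uploads $n$ draws from $\pi[q_k]$, independent given the process.
2. The server runs Algorithm 1 with parameter $W^4$ and with empirical frequencies as estimates. It does not need the seed.

TABLE 1. Draws per node for small error $\epsilon$, with $K,W,\kappa$ fixed, under the assumptions of Theorems 1–3.

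| Model space | Independent draws | Shared seed |
|---|---|---|
| $P$ kernels | $\Theta(P/\epsilon)$ | $O(\epsilon^{-2})$ |
| $\mathcal C_\kappa$ on $\mathbb R^M$ | $\exp\Theta(\sqrt{M/\epsilon}\log(e\epsilon M))$ | $O(\epsilon^{-2})$ |

## 5 ERROR ANALYSIS

Throughout, $K\ge2$, $W\ge2$ and $0\le\tau\le1/2$.

**Assumption 1.** There is a set $\Omega$ such that $q_k\le Wq_l$ on $\Omega$ for all $k,l$, and $\operatorname{avg}_kq_k(\Omega^c)\le\tau$.

**Assumption 2.** $\mathcal X=[P]$ with $P\ge2$.

**Assumption 3.** $\mathcal X=\mathbb R^M$ and every $q_k$ belongs to $\mathcal C_\kappa$.

**Theorem 1.** Under Assumption 1 with $\tau=0$ and Assumption 2, the minimax error $\mathcal E$ with $n$ independent draws per node satisfies
$$c\min\Big\{1,\frac P{Kn}\Big\}\le\mathcal E\le CW^3\frac Pn,$$
with absolute constants. If $n=1$, then $\mathcal E\ge1/500$ for all $K$ and $P$.

*Proof:* See Section 5.2. □

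**Theorem 2.** Fix $\kappa>1$ and $W\ge2$. There are $c,C,\epsilon_0>0$, depending only on $\kappa$ and $W$, with the following property. Let $1/M\le\epsilon\le\epsilon_0$ and
$$\Lambda=\sqrt{M/\epsilon}\,\log(e\epsilon M).$$
Consider inputs satisfying Assumption 1 with $\tau=\epsilon^2$ and Assumption 3, with independent draws.

(a) With $n=\lceil e^{C\Lambda}\rceil$ and a suitable estimator, Algorithm 1 has error at most $\epsilon$ on every input.

(b) If $Kn\le e^{c\Lambda}$, every rule has error greater than $\epsilon$ on some input. This input can be chosen with $Z\ge1-30\epsilon$.

*Proof:* See Sections 5.3 and 5.4. □

**Corollary 1.** Fix $\kappa>1$. For all sufficiently small $\epsilon$ and all $M\ge1/\epsilon$, the number of samples needed to estimate every $p\in\mathcal C_\kappa$ with $\mathbb Eh^2(p,\hat p)\le\epsilon$ is $e^{\Theta(\Lambda)}$.

*Proof:* See the end of Section 5.4. □

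**Theorem 3.** Under Assumption 1 alone, every draw uploaded by node $k$ in Algorithm 2 has law $q_k$. For $n\ge2$ and an absolute constant $C$,
$$\mathrm{err}\le CW^{12}(\tau+n^{-1/2}).$$

*Proof:* See Section 5.5. □

**Remark 2.** At fixed accuracy, constant overlap can replace Assumption 1. Fix $K$, $\kappa>1$, $Z_0\in(0,1)$ and a sufficiently small $\epsilon$. Assume only Assumption 3 and $Z\ge Z_0$. Bound (2), the inequality $\|p-\hat p\|_1\le2h(p,\hat p)$, and Lemma 4 below show that $M^{O(\sqrt M)}$ draws suffice. Theorem 2(b) shows that $M^{\Omega(\sqrt M)}$ are necessary.

### 5.1 Reduction to density estimation

**Lemma 1.** Let $a_1,\dots,a_K\ge0$ have finite positive integrals, with $a_k\le Wa_l$ everywhere. Given the estimates, the output of Algorithm 1 satisfies
$$\mathrm{TV}(\mathrm{Law}(Y),\operatorname{pool}(a))\le7W^3\Big(\operatorname{avg}_k\|q_k-a_k\|_1+\operatorname{avg}_kh^2(q_k,\hat q_k)+\frac1{n'}\Big).$$

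*Proof:* We first show that, at every point,
$$0\le\operatorname{avg}_kw_ka_k-G(a)\le3W^2\operatorname{avg}_k(\sqrt{a_k}-\sqrt{b_k})^2.\tag{3}$$
The left inequality is AM–GM. The right one is immediate if $a=0$ or $b=0$.

Otherwise put $s_k=\sqrt{a_k/b_k}$, with mean $\bar s$ and variance $v$ over $k$. Then $s_k\ge\bar s/W$. Apply $\log t\ge(t-1)-(t-1)^2/t$ to $t=s_k/\bar s$ and average. This gives
$$G(s^2)\ge\bar s^2e^{-2Wv/\bar s^2}\ge\bar s^2-2Wv.$$
Hence $\operatorname{avg}_ks_k^2-G(s^2)\le3Wv\le3W\operatorname{avg}_k(s_k-1)^2$. Multiplying by $G(b)$ and using $G(b)\le Wb_k$ proves (3).

The vector $\sqrt a$ lies in the cone, so (3) remains true with $\hat q_k$ in place of $b_k$ on the right. Put $\tilde G=\operatorname{avg}_kw_kq_k$. Since $h^2(a_k,\hat q_k)\le2\|a_k-q_k\|_1+2h^2(q_k,\hat q_k)$, integration gives
$$\|\tilde G-G(a)\|_1\le7W^2\big(\operatorname{avg}_k\|q_k-a_k\|_1+\operatorname{avg}_kh^2(q_k,\hat q_k)\big).$$
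An accepted draw has density proportional to $\tilde G$, and $\int\tilde G\ge1/W$. All trials fail with probability at most $e^{-n'/W^2}\le W^2/n'$. Now apply (1). □

Under Assumption 1, take $a_k=q_k1_\Omega$. Then $\operatorname{pool}(a)$ is $q$ conditioned on $\Omega$. The geometric mean of the $q_k$ is at most their average everywhere, and at least $1/W$ times their average on $\Omega$. So $q(\Omega^c)\le2W\tau$, and
$$\mathrm{err}\le9W^3\Big(\tau+\operatorname{avg}_k\mathbb Eh^2(q_k,\hat q_k)+\frac1{n'}\Big).\tag{4}$$

### 5.2 Proof of Theorem 1

*Upper bound.* We have $(\sqrt s-\sqrt t)^2\le\min\{s+t,(s-t)^2/t\}$. Empirical frequencies from $n'$ draws of a discrete distribution $p$ therefore satisfy
$$\mathbb Eh^2(p,\hat p)\le\sum_x\min\{2p(x),1/n'\}.\tag{5}$$
This is at most $P/n'$, and (4) applies. For $n=1$ the bound is trivial.

*Lower bound.* The idea is that a likelihood is nearly convex in the mass of a rare kernel, whereas the pool is concave in it.

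Let $\alpha=\lfloor K/2\rfloor/K\in[1/3,1/2]$, $N=\alpha Kn$ and $c_1=1/1200$. Put
$$t=c_1\min\{1/(P-1),1/N\},\qquad\sigma=(P-1)t.$$
Draw independent $a_1,\dots,a_{P-1}$, each equal to $1/2$, $1$ or $3/2$ with probabilities $1/4,1/2,1/4$. The first $\alpha K$ nodes give mass $ta_i$ to each $i<P$, and the others give mass $t$. Kernel $P$ receives the remaining mass. Assumption 1 holds with $W=2$ and $\tau=0$.

For $i<P$, let $\psi(i)=1$ if $a_i=1$ and $\psi(i)=-1$ otherwise. Let $\psi(P)=0$. We have $q(i)=ta_i^\alpha/Z$ for $i<P$, with $1-2\sigma\le Z\le1$. Therefore $q([P-1])\le2\sigma$ and
$$\mathbb E\sum_i\psi(i)q(i)\ge\sigma\Big(\frac12-\frac{2^{-\alpha}+(3/2)^\alpha}4\Big)-6\sigma^2\ge0.015\sigma-6\sigma^2\ge\frac\sigma{100}.$$

Fix the draws and all $a_l$ with $l\ne i$. The likelihood of $a_i=a$ is proportional to $\phi(a)=a^m(b-ta)^r$. Here $m,r\le N$ are nonnegative integers and $b-t\ge1/2$. Since $a^m$ is convex,
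$$\bar\phi:=\tfrac12\big(\phi(1/2)+\phi(3/2)\big)\ge(1-Nt)\phi(1).$$
The posterior mean of $\psi(i)$ is thus $(\phi(1)-\bar\phi)/(\phi(1)+\bar\phi)\le c_1$, whatever the draws are.

If a rule has average error $\bar{\mathcal E}$, it follows that
$$\mathbb E\psi(Y)\le c_1\mathbb P(Y\ne P)\le c_1(2\sigma+\bar{\mathcal E}).$$
The two expectations of $\psi$ differ by at most $2\bar{\mathcal E}$, so $\bar{\mathcal E}\ge\sigma/250$. Finally, $\sigma\ge c_1\min\{1,P/(Kn)\}$.

*One draw.* Use only two kernels. In one experiment, every $q_k(1)$ equals $3/8$. In another, each $q_k(1)$ is independently $1/4$ or $1/2$ with equal probability. The uploads have the same law in both.

The first target has $q(1)=0.375$. The second has $q(1)=1/(1+3^\beta)$, where $\beta$ is the fraction of nodes with value $1/4$. This function is convex on $[0,1]$, and $\beta$ is the average of the corresponding fractions over all pairs of nodes. By Jensen's inequality, $\mathbb Eq(1)$ is at most its value for $K=2$, which is below $0.371$. Some input therefore has error at least $0.002$. □

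### 5.3 Proof of Theorem 2(a)

The Hessian bound alone allows a relative Fisher information of order $M$. For nearby densities we reduce it to order $\sqrt M$. Constants in Lemmas 2–4 are absolute.

**Lemma 2.** If $p,\mu\in\mathcal C_\kappa$ and $h=h(p,\mu)\le1/2$, then
$$\mathbb E_p\Big|\nabla\log\frac p\mu\Big|^2\le C(\kappa h\sqrt M+\kappa^2).$$

*Proof:* Mollifying the potentials preserves the class, and the potentials and their gradients converge uniformly. We may therefore assume the regularity required in (F1).

Put $f=\log(p/\mu)$, so that $\|\nabla^2f\|_{\rm op}\le\kappa$. The function $\phi=|\nabla f|$ is $\kappa$-Lipschitz. By (F1), its variance is at most $\kappa^2$ under both $p$ and $\mu$.

Let $z=\int\sqrt{p\mu}\ge3/4$ and $A=z^{-1}\int\phi\sqrt{p\mu}$. By Cauchy–Schwarz,
$$z|A-\mathbb E_\mu\phi|\le\int|\phi-\mathbb E_\mu\phi|\sqrt{p\mu}\le\kappa.$$
The same holds with $p$ in place of $\mu$. Hence
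$$\|\phi\|_{L^2(\mu)},\ \|\phi\|_{L^2(p)}\le A+3\kappa.\tag{6}$$

Put $g=e^{f/2}=\sqrt{p/\mu}$, so that $\|g-1\|_{L^2(\mu)}=h$. Integration by parts gives
$$zA^2\le\int\phi^2\sqrt{p\mu}=2\mathbb E_\mu[\nabla g^{\mathsf T}\nabla f]=-2\mathbb E_\mu[(g-1)Lf]\le2h\|Lf\|_{L^2(\mu)}.$$
By (F1) and (6), $\|Lf\|_{L^2(\mu)}\le\kappa\sqrt M+\sqrt\kappa(A+3\kappa)$. Solving the quadratic inequality gives $A^2\le C(\kappa h\sqrt M+\kappa^2)$. Apply (6) once more. □

For $0<\eta\le1/4$ and a large absolute constant $C_0$, define
$$j=\Big\lceil C_0\Big(\frac{\kappa\sqrt M}\eta+\frac{\kappa^2}{\eta^2}\Big)\Big\rceil,\qquad D=\binom{M+j}{j}.$$

**Lemma 3.** For every $\mu\in\mathcal C_\kappa$, the set $\{p\in\mathcal C_\kappa:h(p,\mu)\le2\eta\}$ has an $\eta$-cover in $h$ consisting of at most $9^D$ members of $\mathcal C_\kappa$.

*Proof:* We transfer a Gaussian spectral bound by contraction, as in [15]. Let $T$ be the map of (F2) for $\mu$, and let $X\sim\gamma$. Let $\mathcal S\subset L^2(\mu)$ consist of the functions $x\mapsto\mathbb E[F(X)\mid T(X)=x]$, where $F$ is a polynomial of degree at most $j$. Then $\dim\mathcal S\le D$.

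Take $p$ in the given set and put $g=\sqrt{p/\mu}$. The part of the Hermite expansion of $g\circ T$ above degree $j$ has squared norm at most
$$\frac{\mathbb E_\gamma|\nabla(g\circ T)|^2}j\le\frac{\mathbb E_\mu|\nabla g|^2}j=\frac1{4j}\mathbb E_p\Big|\nabla\log\frac p\mu\Big|^2\le\frac{\eta^2}{16}.$$
The last step is Lemma 2. Conditional expectation is a contraction, so $g$ is within $\eta/4$ of $\mathcal S$.

The map $p\mapsto g$ is an isometry from $h$ to $L^2(\mu)$. An $\eta$-separated family thus projects to an $\eta/2$-separated family in a ball of radius $2\eta$ in $\mathcal S$. By volume it has at most $9^D$ members. A maximal such family is the required cover. □

**Lemma 4.** Let $r=\lceil2\kappa^2\sqrt M/\eta^2\rceil$. From $1+\lceil rD/\eta^2\rceil$ samples, every $p\in\mathcal C_\kappa$ can be estimated with $\mathbb Eh^2(p,\hat p)\le C\eta^2$.

*Proof:* Move the origin to the first sample. By (F1), the mode of $p$ then has norm at most $R=\sqrt M/\eta$, except with probability $\eta^2$. The exception contributes at most $2\eta^2$ to the risk.

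Consider the path $p_s\propto\gamma^{1-s}p^s$ for $0\le s\le1$, which stays in $\mathcal C_\kappa$. The mode of $p_s$ has norm at most $\kappa R$. With $f=\log(p/\gamma)$, we have $|\nabla f(x)|\le\kappa R+\kappa|x|$. Hence (F1) gives
$$\|\partial_s\sqrt{p_s}\|_2=\tfrac12\sqrt{\mathrm{Var}_{p_s}f}\le2\kappa^2R.$$
Consecutive densities $p_{i/r}$ are therefore within $\eta$ of each other.

Let $\mathcal N_0=\{\gamma\}$. Let $\mathcal N_{i+1}$ be the union of the covers from Lemma 3 over all $\mu\in\mathcal N_i$. These sets do not depend on $p$.

If $\mu\in\mathcal N_i$ is within $\eta$ of $p_{i/r}$, it is within $2\eta$ of $p_{(i+1)/r}$. Some member of $\mathcal N_{i+1}$ is then within $\eta$ of $p_{(i+1)/r}$. By induction, $p$ is within $\eta$ of $\mathcal N_r$, and $|\mathcal N_r|\le9^{rD}$. Apply (F3) to the remaining samples. □

Now take $\eta=c\sqrt\epsilon$. For small $c$ and $\epsilon_0$, Lemma 4 and (4) give $\mathrm{err}\le\epsilon$. Since $1/\epsilon\le\sqrt{M/\epsilon}$, we have $\sqrt{M/\epsilon}\le j\le C\sqrt{M/\epsilon}$. Thus
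$$\log D\le j\log\big(e(1+M/j)\big)\le C\Lambda.$$
Also $\log(r/\eta^2)\le C\Lambda$. This proves (a). □

### 5.4 Proof of Theorem 2(b)

We tilt a Gaussian by two independent random fields. The pool favors points where both fields are large. The server, however, learns about each field only near the draws that came from it.

*Parameters.* Put $\eta=10\sqrt\epsilon$, $N=Kn$ and $\alpha=\lfloor K/2\rfloor/K$. Fix a small constant $\delta\le\min\{1/20,(\kappa-1)/(\kappa+1)\}$. Let $C_1$ and $C_2$ be the absolute constants in Lemma 5 and (7) below. In this section, $j$ is the largest multiple of $4$ such that
$$C_1\eta j\le\delta\sqrt M/2,$$
and $\theta=C_2j/M$. For small $\delta$ and $\epsilon_0$,
$$j\ge c\sqrt{M/\epsilon},\qquad\theta\le(e\epsilon M)^{-1/2}.$$

Call a quantity *negligible* if it is at most $e^{-c'\Lambda}$ for some constant $c'>0$. We have $1/\epsilon\le\Lambda\le2M$. So $e^{-M/8}$ and $\theta^{j/8}$ are negligible, and negligible quantities are $o(\epsilon)$ as $\epsilon\to0$, uniformly in $M$. Only finitely many such bounds occur below. We choose the constant in $N\le e^{c\Lambda}$ last, so that they remain negligible after multiplication by $N^2$.

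*The fields.* Map $\mathbb R^M$ to the unit sphere of $\mathbb R^{M+1}$ by
$$u(x)=\frac{(2\sqrt M\,x,\ |x|^2-M)}{|x|^2+M},\qquad\rho(x,y)=u(x)^{\mathsf T}u(y).$$
This inverse stereographic projection is $2/\sqrt M$-Lipschitz, and its second derivative has norm at most $C/M$. For $X\sim\gamma$, we have $|\mathbb Eu(X)|\le\sqrt{2/M}$. Gaussian concentration gives, for every $y$ and $m\ge1$,
$$\mathbb E|\rho(X,y)|^m\le(C_2m/M)^{m/2}.\tag{7}$$

Let $\mathbf J$ be a tensor with independent standard Gaussian entries, and put $g(x)=\langle\mathbf J,u(x)^{\otimes j}\rangle$. Its covariance is $\rho(x,y)^j$. For independent copies $g_1,g_2$, define densities
$$p_k=\gamma\,e^{\eta g_k-\eta^2/2}/\zeta_k,\qquad k=1,2.$$
With $X,X'$ independent standard Gaussians, the normalizers satisfy
$$\mathbb E\zeta_k=1,\qquad\mathrm{Var}\,\zeta_k=\mathbb E\big[e^{\eta^2\rho(X,X')^j}-1\big]\le2\theta^{j/2}.\tag{8}$$

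Give $p_1$ to $\alpha K$ nodes and $p_2$ to the others. The pool is $p\propto\gamma e^{\eta(\alpha g_1+(1-\alpha)g_2)}$. Its normalizer, divided by its mean, obeys the same variance bound. These densities need not be log-concave, so we repair them.

**Lemma 5.** Call $x$ *regular* if $|g(x)|\le C_1\sqrt M$, $|\nabla g(x)|\le C_1\sqrt j$, and
$$|g(y)-g(x)-\nabla g(x)^{\mathsf T}(y-x)|\le\frac{C_1j}{\sqrt M}|y-x|^2\quad\text{for all }y.$$
For an absolute constant $C_1$ and all large $M$, each fixed $x$ is regular with probability at least $1-e^{-M}$.

*Proof:* Write $u(y)=au(x)+v$ with $v\perp u(x)$, and put $r=|u(y)-u(x)|$. Then $1-a=r^2/2$ and $|v|\le r$. Expanding around $u(x)$, as is usual for spherical spin glasses [22], gives
$$g(y)=\sum_{m=0}^j\binom jm^{1/2}a^{j-m}F_m(v).$$
Here $F_m$ is homogeneous of degree $m$ on $u(x)^\perp$, and its value at each unit vector is standard Gaussian.

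Let $m\ge1$. The unit sphere of $u(x)^\perp$ has a $1/(2m)$-net of size at most $(1+4m)^M$. By (F4), $\|F_m\|$ is at most twice the maximum of $|F_m|$ on this net. So
$$\mathbb P\big(\|F_m\|>4\sqrt{M\log(1+4m)}\big)\le2(1+4m)^{-M}.$$
With probability at least $1-e^{-M}$, none of these events occurs and $|F_0|\le2\sqrt M$.

The numbers $b_m=\binom jma^{2(j-m)}|v|^{2m}$ form a binomial distribution, so $\sum_mm(m-1)b_m\le j^2r^4$. By Cauchy–Schwarz, the terms with $m\ge2$ contribute at most
$$\sum_{m\ge2}\sqrt{b_m}\,\|F_m\|\le jr^2\Big(\sum_{m\ge2}\frac{\|F_m\|^2}{m(m-1)}\Big)^{1/2}\le C\sqrt M\,jr^2.$$
Also $|1-a^j|\le jr^2/2$, and $|1-a^{j-1}|\le\min\{2,jr^2/2\}\le\sqrt j\,r$. Therefore
$$|g(y)-g(x)-\sqrt jF_1(v)|\le C\sqrt M\,jr^2.$$
Finally, $r\le2|y-x|/\sqrt M$, and $v$ differs from $Du(x)(y-x)$ by at most $C|y-x|^2/M$. Since $F_1$ is linear with norm at most $C\sqrt M$, the gradient and remainder bounds follow. □

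**Lemma 6.** With probability $1-o(\epsilon)$, there are densities $\tilde p_1,\tilde p_2$ such that:

1. their potentials are $(1-\delta)$-strongly convex, with $(1+\delta)$-Lipschitz gradients;
2. they and their pool are within negligible total variation of $p_1,p_2$ and $p$;
3. they satisfy Assumption 1 with $W=2$ and $\tau=\epsilon^2$, and have $Z\ge1-30\epsilon$.

*Proof:* We use the convex-envelope extension of [23]. Fix one field, and put $f=\eta g$ and $\phi(y)=\delta|y|^2/2-f(y)$. Assume that $0$ is regular and that the irregular set $B$ has $\gamma(B)\le e^{-M/2}$. By Lemma 5 and Markov's inequality, this fails with negligible probability.

For a regular $x$, let $l_x$ be the tangent plane of $\phi$ at $x$. By the choice of $j$,
$$l_x(y)\le\phi(y)\le Q_x(y):=l_x(y)+\delta|y-x|^2\quad\text{for all }y.$$
Let $\Phi=(\sup_xQ_x^*)^*$, where $*$ is convex conjugation and the supremum is over regular points. The supremum is closed and $1/(2\delta)$-strongly convex. It lies between $Q_x^*$ and $l_x^*$ for every regular $x$, so it is proper. Hence $\Phi$ is convex, has a $2\delta$-Lipschitz gradient, and satisfies $l_x\le\Phi\le Q_x$.

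Put $\tilde f=\delta|y|^2/2-\Phi$ and $\tilde p\propto\gamma e^{\tilde f}$. The potential of $\tilde p$ is $(1-\delta)|y|^2/2+\Phi$ up to a constant, which proves the first claim.

We have $\tilde f=f$ outside $B$. Regularity at $0$ gives
$$\max\{f(y),\tilde f(y)\}\le f(0)+\nabla f(0)^{\mathsf T}y+\frac\delta2|y|^2\le C\sqrt M+\delta|y|^2.$$
This bound also holds for convex combinations of the two fields. Let $B_1,B_2$ be their irregular sets. By Cauchy–Schwarz, for large $M$,
$$\int_{B_1\cup B_2}e^{C\sqrt M+\delta|y|^2}\gamma\le\sqrt2\,e^{-M/4+C\sqrt M}(1-4\delta)^{-M/4}\le e^{-M/8}.$$
By (8), all three normalizers are negligibly close to their means, except with negligible probability. Now (1) gives the second claim.

At points regular for both fields where $|g_1-g_2|\le1/(2\eta)$, the ratio $\tilde p_1/\tilde p_2$ lies in $[1/2,2]$. The expected mass of $\{|g_1-g_2|>1/(2\eta)\}$ under $\zeta_kp_k$ is
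$$\mathbb P\big(|\mathcal N(\eta,2)|>1/(2\eta)\big)\le2e^{-c/\epsilon}.$$
Markov's inequality gives Assumption 1 with probability $1-o(\epsilon)$. Finally, $Z$ is negligibly close to $e^{-\eta^2\alpha(1-\alpha)}\ge1-25\epsilon$. □

Define the test function $\psi=\operatorname{sign}(g_1)\operatorname{sign}(g_2)$, and let $\beta(s)=\mathbb E\operatorname{sign}\mathcal N(s,1)$. For $s\ge0$ we have $0\le\beta(s)\le\sqrt{2/\pi}\,s$, and the upper bound is asymptotically exact as $s\to0$.

**Lemma 7.** If $Y$ is computed from $N$ independent draws from each of $p_1$ and $p_2$, then
$$\mathbb E\psi(Y)\le0.1\cdot\frac2\pi\eta^2+o(\epsilon).$$

*Proof:* We compare with a planted experiment, a device familiar from [24]. For each $k$, first draw $x_{k,1},\dots,x_{k,N}$ independently from $\gamma$. Then draw $\mathbf J_k$ with identity covariance and mean $\eta\sum_iu(x_{k,i})^{\otimes j}$.

For one field and its draws, the likelihood ratio of the planted law to the true law is
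$$\zeta_k^Ne^{-\eta^2R_k/2},\qquad R_k=\sum_{i\ne l}\rho(x_{k,i},x_{k,l})^j\ge0.$$
Under the true law, (7) gives
$$\mathbb E[R_k;\zeta_k\ge1/2]\le4N^2\,\mathbb E\big[\rho(X,X')^je^{\eta^2\rho(X,X')^j}\big]\le12N^2\theta^{j/2}.$$
The total variation between the two laws is $\mathbb E(1-\zeta_k^Ne^{-\eta^2R_k/2})_+$. It is therefore at most
$$\mathbb P(\zeta_k<1/2)+N\,\mathbb E|\zeta_k-1|+12N^2\theta^{j/2},$$
which is negligible by (8). We may thus work in the planted experiment.

There, given the draws and $Y=y$, the values $g_1(y)$ and $g_2(y)$ are independent unit-variance Gaussians with means
$$m_k(y)=\eta\sum_i\rho(y,x_{k,i})^j\ge0.$$

Consider the Gram matrix of the $2N$ unit vectors $u(x_{k,i})^{\otimes j/4}$. By (7), the absolute values of its off-diagonal entries have expected sum at most $4N^2\theta^{j/8}$. Its operator norm is thus at most $1.1$, except with negligible probability.

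On that event, simultaneously for all $y$, the sums $A_k=\sum_i\rho(y,x_{k,i})^{j/2}$ satisfy $A_1+A_2\le1.1$. Their terms are nonnegative, so $m_k\le\eta A_k^2$. Consequently,
$$\beta(m_1)\beta(m_2)\le\frac2\pi\eta^2(0.55)^4<0.1\cdot\frac2\pi\eta^2.\qquad\square$$

We now finish the proof. Exponential tilting shifts the mean of a Gaussian. Together with the concentration of the pool's normalizer and $\alpha(1-\alpha)\ge2/9$, this gives
$$\mathbb E\int\psi\,p=\beta(\alpha\eta)\beta((1-\alpha)\eta)+o(\epsilon)\ge0.2\cdot\frac2\pi\eta^2-o(\epsilon).$$
Since $\eta^2=100\epsilon$, Lemma 7 yields
$$\mathbb E\int\psi\,p-\mathbb E\psi(Y)\ge6\epsilon-o(\epsilon).\tag{9}$$

After the fixed rescaling $x\mapsto\sqrt{1-\delta}\,x$, the densities of Lemma 6 form an admissible input. Replacing $p_k$ by $\tilde p_k$ changes the law of all the draws, and the pool, negligibly. A rule with error at most $\epsilon$ on every admissible input with $Z\ge1-30\epsilon$ would make the left side of (9) at most $2\epsilon+o(\epsilon)$. This is a contradiction for small $\epsilon_0$. □

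*Proof of Corollary 1:* The upper bound is Lemma 4 with $\eta=c\sqrt\epsilon$. Conversely, suppose that $m$ samples give risk $\epsilon$. Take $K=W=2$, $\epsilon'=216\epsilon$ and $\tau=\epsilon'^2\le\epsilon$. By (4), $2\max\{m,\lceil1/\epsilon\rceil\}$ draws per node give error at most $\epsilon'$. Replacing $\epsilon$ by $\epsilon'$ changes $\Lambda$ by at most a constant factor. Since $1/\epsilon\le\Lambda$, Theorem 2(b) forces $m\ge e^{c\Lambda}$. □

### 5.5 Proof of Theorem 3

Fix a density $a$. By the mapping theorem, the points $(X_i,S_i/a(X_i))$ with $a(X_i)>0$ form a Poisson process of intensity $a(x)\,dx\,ds$. Order their second coordinates as $T_1<T_2<\cdots$. These are unit-rate arrival times, and the locations are independent draws from $a$, independent of the times.

The weights of $\pi[a]$ are proportional to $T_i^{-2}$ and are almost surely summable. Also, $\pi[a]$ is unchanged when $a$ is rescaled. Hence, for any admissible $a$,
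$$\mathbb E\pi[a]=\frac a{\int a}.\tag{10}$$
This proves the claim about the law of each upload.

The $i$-th weight is at most $(T_1/T_i)^2$, whose mean is $2/(i(i+1))$. Split the sum in (5) after $m=\lfloor2\sqrt{n'}\rfloor$ atoms. The empirical estimate of $\pi[q_k]$ then has expected squared Hellinger error at most
$$\frac m{n'}+\frac4{m+1}\le\frac4{\sqrt{n'}}.$$

Condition on the process and put $a_k=\pi[q_k1_\Omega]$. The numerators and the normalizers each differ across nodes by a factor of at most $W^2$, so $a_k\le W^4a_l$. By (10),
$$\mathbb E\|\pi[q_k]-a_k\|_1=2q_k(\Omega^c).$$

The mass of $\pi[a]$ at $x$ is proportional to $a(x)^2$ times a factor common to all nodes. Therefore
$$\operatorname{pool}(a_1,\dots,a_K)=\pi[q1_\Omega].$$
By (10), its mean is $q$ conditioned on $\Omega$, which is within $2W\tau$ of $q$. Apply Lemma 1 with parameter $W^4$ and counting measure on the atoms, and average over the process:
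$$\mathrm{err}\le7W^{12}\Big(2\tau+\frac4{\sqrt{n'}}+\frac1{n'}\Big)+2W\tau.\qquad\square$$

## 6 CONCLUSION

For a fixed number of overlapping nodes, we determined the cost of replacing local losses by independent local draws. It is linear in the size of a kernel dictionary. For well-conditioned convex losses in $M$ parameters, it is $M^{\Theta(\sqrt M)}$ at fixed accuracy. A shared seed removes both dependences.

The results concern one round of fusion and are not regret bounds. Neither the estimator of Lemma 4 nor the seeded sampler is claimed to be computationally efficient. The bounds of Theorem 1 differ by a factor of order $K$. The hard inputs of Theorem 2 use general smooth convex losses, and we have not determined the cost for the narrower class of sums of convex losses of random-feature predictions.
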